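\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Fib}{\mathrm{Fib}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{The price of dropping the local PL condition in random coordinate descent for parameterized quantum circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

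\begin{document}
\maketitle

\begin{abstract}
Ding, Ko, Yao, Lin and Li showed that noisy random coordinate descent (RCD) trains a parameterized quantum circuit to accuracy $\epsilon$ in $\tilde{\mathcal O}(1/\epsilon)$ iterations, provided that the cost satisfies a local Polyak--\L{}ojasiewicz (PL) condition. This paper studies how far that assumption can be relaxed. We consider periodic analytic costs, a small constant learning rate, and the worst starting point in the basin of the global minima. The noise is either Gaussian with constant variance or that of the single-shot parameter-shift rule. If the cost grows like the $m$-th power of the distance to its minimizers where it is flattest, then RCD needs $\tilde\Omega(\epsilon^{-2+2/m})$ iterations. Hence the local PL condition, which is the case $m=2$, is necessary for the rate $1/\epsilon$. The condition fails for a standard circuit. For the $R_Y$--CZ ansatz on $n_q\ge2$ qubits and any diagonal Hamiltonian with a unique optimal bit string, four layers give $m\ge4$, and $8n_q^2$ layers give $m\ge 2n_q$. Conversely, RCD achieves an exponent strictly below $2$ on every periodic analytic cost, and it attains the lower bound up to logarithms whenever there are finitely many minimizers. In that case the standard analysis gives at best $\epsilon^{-3+4/m}$. All constants depend on the circuit. Both bounds come from one Lyapunov function, which is built by resolution of singularities.
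\end{abstract}

\section{Introduction}\label{sec:intro}

A variational quantum algorithm prepares a state $\ket{\psi(\bt)}=U(\bt)\ket{\psi_0}$ with a parameterized quantum circuit (PQC) and minimizes the energy
\begin{equation}\label{eq:cost}
f(\bt)=\bra{\psi(\bt)}H\ket{\psi(\bt)},\qquad \bt=(\theta_1,\dots,\theta_d).
\end{equation}
We take the parameterized gates to be Pauli rotations $e^{-i\theta_jP/2}$. A parameter may be shared by several gates, and the fixed gates are arbitrary. Then $f$ is a trigonometric polynomial on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. We subtract a constant so that $\min f=0$.

Each partial derivative of $f$ is estimated from its own measurements. For this reason Ding, Ko, Yao, Lin and Li~\cite{DKYLL} proposed to train PQCs by random coordinate descent (RCD), which uses one noisy partial derivative per step. Their guarantee assumes the \emph{local PL condition}: for some $\mu,\delta_f>0$,
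\begin{equation}\label{eq:PL}
\|\nabla f(\bt)\|^2\ge 2\mu f(\bt)\qquad\text{whenever } f(\bt)<\delta_f .
\end{equation}
Under \eqref{eq:PL}, RCD started in the basin $\{f<\delta_f\}$ with a learning rate of order $\epsilon$ finds a point with $f\le\epsilon$ in $\tilde{\mathcal O}(1/\epsilon)$ steps, with a probability that tends to one as the initial loss and $\epsilon$ tend to zero. They leave open whether circuits satisfy \eqref{eq:PL}, and suggest that tools from overparameterized learning might establish it.

\subsection{Problem setup}

Let $\X=f^{-1}(0)$ be the set of global minimizers. An analytic function always obeys a bound $f\ge c\,\dist(\cdot,\X)^m$. We call the least such $m$ the \emph{order} of $f$. Condition \eqref{eq:PL} says exactly that $m=2$.

\begin{problem}\label{prob}
Fix a circuit and a Hamiltonian, and do not assume \eqref{eq:PL}. How many noisy partial derivatives does RCD need to reach accuracy $\epsilon$ from an arbitrary point in the basin of $\X$, as $\epsilon\to0$? Which orders $m$ occur for circuits in use?
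\end{problem}

\subsection{Optimization methods}\label{sec:methods}

With learning rate $a$, RCD draws a uniform index $i_n\in\{1,\dots,d\}$, obtains an unbiased estimate $g_n$ of $\partial_{i_n}f(\bt_n)$, and sets
\begin{equation}\label{eq:RCD}
\bt_{n+1}=\bt_n-a\,g_n\boldsymbol e_{i_n}.
\end{equation}
We treat two kinds of estimate.

\emph{Gaussian noise.} Here $g_n=\partial_{i_n}f(\bt_n)+N(0,\sigma^2)$. This is the model of \cite[Problem 1]{DKYLL} with a constant noise strength.

\emph{Single shots.} Write $H=\sum_kc_kP_k$ in the Pauli basis, and let $\theta_i$ appear in $K_i$ gates. Choose one of these gates and a sign $s=\pm1$ uniformly, and choose $k$ with probability $|c_k|/\|c\|_1$. Shift the angle of that gate by $s\pi/2$ and measure $P_k$ once, with outcome $o=\pm1$. By the parameter-shift rule, $g=K_i\|c\|_1\,s\,\mathrm{sgn}(c_k)\,o$ is unbiased for $\partial_if$; see \cite{Sweke}. Put $\Lambda=\|c\|_1\max_iK_i$. If the $K_i$ differ, replace $g$ by $\pm\Lambda$ with probabilities $(1\pm g/\Lambda)/2$. One iteration then costs one shot, and the estimate has second moment exactly $\Lambda^2$ at every point and in every direction. The same rounding applies to any unbiased estimate with a known bound.

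Our results also hold for gradient descent (GD) that uses $d$ independent estimates of either kind per step.

\subsection{Contribution}

The statements below concern a fixed cost, the noise models above, a small constant learning rate, and the worst starting point in the basin. Table~\ref{tab} lists the exponents.

\begin{itemize}
\item We prove a lower bound for every individual cost: RCD needs $\tilde\Omega(\epsilon^{-2+2/m})$ iterations (Theorem~\ref{thm:lower}). So the rate $\tilde{\mathcal O}(1/\epsilon)$ holds \emph{if and only if} the local PL condition does (Corollary~\ref{cor}). The hypothesis of \cite{DKYLL} cannot be weakened at all without losing a power of $\epsilon$.

\item We show that the condition fails for the $R_Y$--CZ circuit drawn in \cite{DKYLL} for its combinatorial experiments, once there are four layers, for every diagonal Hamiltonian for which fewer than half of the bit strings are optimal. When the optimal string is unique, more layers push the exponent to at least $2-1/n_q$ on $n_q$ qubits (Theorem~\ref{thm:HEA}). We also give a depth-one circuit with a three-local Hamiltonian whose exponent is exactly $2-1/\Fib_d$, where $\Fib_d$ is the $d$-th Fibonacci number (Theorem~\ref{thm:Fib}).

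\item We prove that the loss stops at $2$. On every cost, RCD needs only $\tilde{\mathcal O}(\epsilon^{-2+2\rho})$ iterations for some $\rho>0$, and $\rho=1/m$ if $\X$ is finite (Theorem~\ref{thm:upper}). For finite $\X$ this is the rate known for convex functions of growth order $m$, although no convexity is assumed.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{||l c c c||}
\hline
Cost & Earlier upper bound & Lower bound & Upper bound\\
\hline
local PL ($m=2$) & $1$ & $1$ & $1$\\
finite $\X$, order $m$ & at best $3-4/m$ & $2-2/m$ & $2-2/m$\\
any $\X$, order $m$ & at best $3-4/m$ & $2-2/m$ & $<2$\\
$R_Y$--CZ, $\ge8n_q^2$ layers, unique optimum & at best $3-2/n_q$ & $2-1/n_q$ & $<2$\\
Fibonacci chain & at best $3-2/\Fib_d$ & $2-1/\Fib_d$ & $2-1/\Fib_d$\\
\hline
\end{tabular}
\caption{Exponent of $1/\epsilon$ in the number of iterations, ignoring logarithms. The earlier bounds are those of \cite{DKYLL} in the first row and of the \L{}ojasiewicz analysis \cite{Fontaine,Fatkhullin} in the others. The last two columns are proved here.}
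\label{tab}
\end{table}

\subsection{Related works}

\noindent{\bf Noisy descent under the PL condition.}
The rate $1/\epsilon$ goes back to \cite{Karimi}. It was applied to circuits in \cite{Sweke} and localized in \cite{DKYLL}; see \cite{Kassing} for refined local rates. Rebjock and Boumal~\cite{Rebjock} proved that, near a minimizer of a $C^2$ function, the PL condition is equivalent to quadratic growth. Harrow and Napp~\cite{HarrowNapp} proved shot lower bounds for a family of Hamiltonians with nondegenerate optima.

\medskip
\noindent{\bf Degenerate minima.}
The closest results assume a \L{}ojasiewicz inequality $f\le C\|\nabla f\|^\alpha$ with $\alpha<2$. Stochastic gradient descent then needs $\mathcal O(\epsilon^{-(4-\alpha)/\alpha})$ steps \cite{Fontaine,Fatkhullin}; asymptotic rates for analytic functions appear in \cite{Tadic}. The inequality forces $\alpha\le m/(m-1)$, so this bound is at best $\epsilon^{-3+4/m}$. Fatkhullin et al.~\cite{Fatkhullin} showed that the exponent is tight for the descent recursion. Masiha, Kiyavash and Thiran~\cite{Masiha} showed that it is minimax optimal over smooth functions in unrestricted dimension with arbitrary noise of bounded variance. Theorem~\ref{thm:upper} shows that it is not the true exponent of any fixed analytic cost with finitely many minimizers and $m>2$, under our noise models.

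The better exponent $2/\alpha$ is reached in \cite{Fatkhullin} by variance reduction. That method reuses one noise sample at two points and needs the sampled gradients to be Lipschitz in mean square, which measurement noise does not provide. For convex functions, the rate $\epsilon^{-2+2/m}$ is classical \cite{RamdasSingh,Juditsky}. \L{}ojasiewicz exponents of a classical model, deep matrix factorization, are studied in \cite{Elhishi}.

\medskip
\noindent{\bf Singular potentials and borrowed tools.}
Resolution of singularities \cite{Hironaka} is the standard tool for Gibbs integrals with analytic potentials \cite{Atiyah,Watanabe}. Larsson~\cite{Larsson} uses it to study Langevin dynamics along the zero set, and Monmarch\'e~\cite{Monmarche} bounds log-Sobolev constants for some degenerate wells. We are not aware of an earlier use of it to obtain the iteration complexity of a stochastic gradient method. We also borrow exponential drift bounds \cite{Hajek}, weighted energy estimates \cite{Agmon}, the use of an elliptic equation to analyze a discretized diffusion \cite{MST}, and the two-point local minimax argument of \cite{Zhu}. Our examples use nested group commutators, as in \cite{Dawson}, and a multilinear variant of the iterated-power examples for \L{}ojasiewicz exponents \cite{Kollar}.

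\subsection{An illustration: three qubits}\label{sec:illus}

For $d=3$, the cost in Theorem~\ref{thm:Fib} is comparable near its minimizer to
\[
(t_1-t_2)^2+(t_3-t_1t_2)^2+t_3^2,\qquad t_j=\tan(\theta_j/2).
\]
It has two stiff directions and a curved valley along which $f\asymp t_1^4$. At level $f=\epsilon$, the squared gradient on the valley floor is of order $\epsilon^{3/2}$. The usual descent inequality gains $a\|\nabla f\|^2$ per step and pays order $a^2$ for the noise. It therefore asks for $a\lesssim\epsilon^{3/2}$ and gives $\epsilon^{-2}$ steps.

Heuristically, this overcharges for the noise. In the stiff directions the noise is soon balanced by the restoring force, and it adds only order $a$ to the loss. So $a\approx\epsilon$ should be allowed, and $\epsilon^{-3/2}$ steps should suffice. For a general cost, valleys branch, cross and change width, and noise can hold the iterate in the wide parts. Our upper bound shows that analyticity keeps this effect under control.

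\section{Preliminaries and main results}

We fix the assumptions in Section~\ref{sec:notation} and state the theorems in Sections~\ref{sec:main} and~\ref{sec:mainex}.

\subsection{Notations and assumptions}\label{sec:notation}

\begin{assumption}[Cost]\label{as:f}
The function $f:\mathbb T^d\to[0,\infty)$ is real analytic and not constant, and $\min f=0$.
\end{assumption}

Every nonconstant cost \eqref{eq:cost} satisfies this. Since $f\ge0$ has a bounded Hessian,
\begin{equation}\label{eq:selfbound}
\|\nabla f\|^2\le 2Lf,\qquad L:=\sup\|\nabla^2f\|.
\end{equation}
An analytic function on a compact manifold has finitely many critical values. Let $\delta_*$ be the smallest positive one, and fix any $\delta\in(0,\delta_*)$. We call $\{f\le\delta\}$ the \emph{basin}. If \eqref{eq:PL} holds, then $\delta_f\le\delta_*$, so every starting point allowed in \cite{DKYLL} lies in such a basin.

The function $\omega(r)=\min\{f(\bt):\dist(\bt,\X)=r\}$ is subanalytic and positive for small $r>0$. Hence it has a leading power \cite{vdDM}.

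\begin{definition}[Order]
The order of $f$ is the rational number $m$ for which $\omega(r)\asymp r^m$ as $r\to0$.
\end{definition}

We have $m\ge2$, because $f\le \frac L2\dist(\cdot,\X)^2$. By compactness, there is $c_0>0$ with
\begin{equation}\label{eq:growth}
f\ge c_0\dist(\cdot,\X)^m\quad\text{on }\mathbb T^d .
\end{equation}
By \cite{Rebjock} and the compactness of $\X$, condition \eqref{eq:PL} holds if and only if $m=2$.

\begin{assumption}[Noise]\label{as:noise}
The iteration is $\bt_{n+1}=\bt_n-aG_n$, where the law of $G_n$ given the past depends only on $\bt_n$. There are constants $D,\sigma,M>0$ such that, given $\bt_n=\bt$,
\[
\E G_n=\frac{\nabla f(\bt)}D,\quad
\Big\|\E G_nG_n^\top-\frac{\sigma^2}{D}I\Big\|\le Mf(\bt),\quad
\|\E G_n^{\otimes3}\|\le M\sqrt{f(\bt)},\quad
\E e^{\|G_n\|^2/M^2}\le2 .
\]
\end{assumption}

Both versions of RCD in Section~\ref{sec:methods} satisfy this with $D=d$. Indeed, an estimate of $\partial_if$ has second and third moments $\sigma^2+(\partial_if)^2$ and $3\sigma^2\partial_if+(\partial_if)^3$ in the Gaussian case. For single shots they are $\Lambda^2$ and $\Lambda^2\partial_if$, and we take $\sigma=\Lambda$. The required bounds then follow from \eqref{eq:selfbound}. GD with independent estimates satisfies the assumption with $D=1$.

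Throughout, $c$, $C$ and $a_0$ are positive constants that may depend on $f,\delta,D,\sigma,M$. They never depend on $a$, $\epsilon$, the iteration number or the starting point. The bound $a_0$ on the learning rate is taken small enough for the lemmas below.

\begin{definition}[Complexity]
Let $R(a,N)=\sup_{f(\bt_0)\le\delta}\E f(\bt_N)$. Let $N(\epsilon)$ be the least $N$ such that $R(a,N)\le\epsilon$ for some $a\in(0,a_0]$.
\end{definition}

\subsection{Main result: complexity without the local PL condition}\label{sec:main}

\begin{theorem}[Lower bound for every cost]\label{thm:lower}
Let Assumptions~\ref{as:f} and~\ref{as:noise} hold, and let $f$ have order $m$.
\begin{enumerate}
\item[(a)] For all $a\le a_0$ and all $N$, we have $R(a,N)\ge ca$.
\item[(b)] Fix $A>0$. For every small $\epsilon$ there is a starting point with $f(\bt_0)\le C\epsilon$ such that, for every $a\le A\epsilon$,
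\[
\Prob\left\{f(\bt_n)\ge4\epsilon\ \text{ for all }\ n\le \frac{c_A\,\epsilon^{-1+2/m}}{a\log(1/\epsilon)}\right\}\ge\frac12 .
\]
Here $c_A>0$ also depends on $A$.
\end{enumerate}
Consequently, $N(\epsilon)\ge c\,\epsilon^{-2+2/m}/\log(1/\epsilon)$ for all small $\epsilon$.
\end{theorem}

Part (b) concerns all iterates up to the stated time. It therefore also applies to the criterion of \cite{DKYLL}, which asks for one good iterate at a learning rate of order $\epsilon$.

\begin{theorem}[Upper bound for every cost]\label{thm:upper}
Let Assumptions~\ref{as:f} and~\ref{as:noise} hold, and let $f$ have order $m$. There is $\rho\in(0,1/m]$ such that, for all small $\epsilon$,
\[
N(\epsilon)\le C\epsilon^{-2+2\rho}\log(1/\epsilon).
\]
If $\X$ is finite, or if $m=2$, one can take $\rho=1/m$.
\end{theorem}

\begin{corollary}\label{cor}
Under Assumptions~\ref{as:f} and~\ref{as:noise}, $N(\epsilon)=\tilde{\mathcal O}(1/\epsilon)$ if and only if $f$ satisfies the local PL condition. If $\X$ is finite, then $N(\epsilon)=\tilde\Theta(\epsilon^{-2+2/m})$.
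\end{corollary}

It is asked in \cite{DKYLL} whether zeroth-order or second-order methods can do better. A method tailored to one cost can simply output its minimizer, so a bound for all methods has to involve a second cost. For a unique minimizer, a very close one suffices.

\begin{proposition}[Other methods]\label{prop:all}
Let Assumption~\ref{as:f} hold with $\X=\{\bt^*\}$. For every small $\epsilon$ there are an index $j$ and a number $\gamma$ with $0<|\gamma|\le C\epsilon^{1-1/m}$ that have the following property. Consider any adaptive algorithm that makes $N$ queries, each returning a function value or a partial derivative of any order, plus independent $N(0,\sigma^2)$ noise. If its output has expected excess loss at most $\epsilon$ on both $f$ and $f-\gamma\sin(\theta_j-\theta_j^*)$, then
\[
N\ge\sigma^2/\gamma^2\ge c\,\epsilon^{-2+2/m}.
\]
\end{proposition}

\subsection{Main result: circuits of high order}\label{sec:mainex}

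Let $R_Y(\theta)=e^{-i\theta Y/2}$. The \emph{$R_Y$--CZ ansatz} on $n_q\ge2$ qubits starts from $\ket0^{\otimes n_q}$ or $\ket+^{\otimes n_q}$ and has $p$ layers. Each layer applies an independent $R_Y$ rotation to every qubit, followed by $W=\prod_{j<n_q}\mathrm{CZ}_{j,j+1}$. For a diagonal Hamiltonian, we call a bit string \emph{optimal} if it has the least energy.

\begin{theorem}[The $R_Y$--CZ ansatz]\label{thm:HEA}
Let $H$ be diagonal. Suppose that flipping some block of $k\ge2$ consecutive bits turns some optimal string into a non-optimal one. If $p\ge8k^2$, or if $k=2$ and $p\ge4$, then the cost has order $m\ge2k$. In particular:
\begin{enumerate}
\item[(a)] If $p\ge4$ and fewer than half of all strings are optimal, then $m\ge4$. The local PL condition fails, and $N(\epsilon)=\tilde\Omega(\epsilon^{-3/2})$.
\item[(b)] If $p\ge8n_q^2$ and the optimal string is unique, then $m\ge2n_q$ and $N(\epsilon)=\tilde\Omega(\epsilon^{-2+1/n_q})$.
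\end{enumerate}
\end{theorem}

\begin{remark}
This is the circuit drawn in \cite[Appendix E]{DKYLL}. The Max-Cut experiment there has $n_q=4$, $p=5$ and at most two optimal strings. The traveling salesman experiment has $n_q=9$, $p=10$ and six optimal strings. With the circuit as drawn, part (a) applies to both, so neither satisfies \eqref{eq:PL}. This does not conflict with the fast convergence observed from random starts, since our bounds concern the worst start as $\epsilon\to0$.
\end{remark}

The second example has a unique minimizer, so its exponent is determined exactly. Let $\Fib_1=\Fib_2=1$ and $\Fib_{j+2}=\Fib_j+\Fib_{j+1}$.

\begin{theorem}[The Fibonacci chain]\label{thm:Fib}
For $d\ge3$, let $\ket{\psi(\bt)}=\bigotimes_{j=1}^dR_Y(\theta_j)\ket0$ and
\[
H=\ket\alpha\bra\alpha_{1,2}+\sum_{j=1}^{d-2}\ket\beta\bra\beta_{j,j+1,j+2}+\ket1\bra1_d,
\qquad
\ket\alpha=\ket{10}-\ket{01},\quad\ket\beta=\ket{001}-\ket{110}.
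\]
Then $\X=\{0\}$ and $m=2\,\Fib_d$. Hence $N(\epsilon)=\tilde\Theta(\epsilon^{-2+1/\Fib_d})$.
\end{theorem}

Thus the supremum of the exponent over all circuits is $2$, and no circuit attains it. For this chain, the second cost in Proposition~\ref{prop:all} is the cost of the same circuit after adding a weak Pauli-$X$ field on one qubit.

\section{Proof of main results}\label{sec:proofs}

Section~\ref{sec:stab} confines the iterates to a small sublevel set. Section~\ref{sec:lyap} constructs the Lyapunov function. Sections~\ref{sec:conv} and~\ref{sec:low} deduce Theorems~\ref{thm:upper} and~\ref{thm:lower}. The lemmas and Proposition~\ref{prop:all} are proved in the appendices. We use the notation
\[
T=\frac{a\sigma^2}2,\qquad \LL=T\Delta-\nabla f\cdot\nabla,\qquad d\nu=e^{-f/T}d\bt .
\]
One step of the iteration approximates time $a/D$ of the diffusion with generator $\LL$. This generator is symmetric in $L^2(\nu)$:
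\begin{equation}\label{eq:sym}
\int(-T\LL u)\,v\,d\nu=T^2\int\nabla u\cdot\nabla v\,d\nu .
\end{equation}

\subsection{Stochastic stability}\label{sec:stab}

The first lemma is a routine drift estimate. It uses only that $\delta<\delta_*$.

\begin{lemma}\label{lem:stab}
Fix $\delta'\in(0,\delta]$. There are $c,C>0$ such that, for all small $a$ and all starting points with $f(\bt_0)\le\delta$,
\[
\Prob\{f(\bt_n)>\delta'\}\le Cn\,e^{-c/a}\qquad\text{for all }n\ge C/a .
\]
\end{lemma}

\subsection{A Lyapunov function}\label{sec:lyap}

The construction has three steps. The first is geometric.

\begin{lemma}[A vector field with bounded divergence]\label{lem:field}
There are $\rho\in(0,1/m]$, $\delta_0\in(0,1)$ and a smooth vector field $X$ on $\{0<f<\delta_0\}$ such that
\begin{equation}\label{eq:field}
X\cdot\nabla f=f,\qquad\|X\|\le Cf^\rho,\qquad c\le\dv X\le C .
\end{equation}
If $\X$ is finite, one can take $\rho=1/m$.
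\end{lemma}

The field $f\nabla f/\|\nabla f\|^2$ has the first two properties by \L{}ojasiewicz's inequality, but its divergence can be unbounded. The upper bound on $\dv X$ is what limits trapping by noise. It says that one can move downhill along $-X$ while losing volume at a bounded rate.

From now on we put
\[
q=2-2\rho\in[1,2),\qquad F_0=f+T .
\]
Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,\delta_0/3]$ and $0$ on $[2\delta_0/3,\infty)$. Integrating by parts against $X$ gives the second step.

\begin{lemma}[Hardy inequality]\label{lem:hardy}
There are constants $c_1,C_1,c>0$ such that, for all small $T$, the function
\begin{equation}\label{eq:Q0}
Q_0=C_1T^q\frac f{F_0}-c_1\chi(f)F_0^q
\end{equation}
satisfies
\begin{equation}\label{eq:hardy}
\int\big(T^2\|\nabla u\|^2+Q_0u^2\big)\,d\nu\ge cT^q\int u^2\,d\nu\qquad\text{for all }u\in H^1(\mathbb T^d).
\end{equation}
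\end{lemma}

The third step turns this integral inequality into a pointwise drift bound for the discrete iteration. For the lower bound we allow the Lyapunov function to have a small well. Fix a smooth function $b$ on $\mathbb R^d$ that vanishes outside $\{\|x\|<1/2\}$, with $0\le b\le b(0)=1/4$ and $\|\nabla b\|\le1$. A \emph{well} is either the pair $(\phi,\gamma)=(0,0)$ or a pair $(\phi,\gamma)$ with
\begin{equation}\label{eq:well}
\phi(\bt)=-\gamma r\,b\Big(\frac{\bt-\bar\bt}r\Big),\qquad\bar\bt\in\mathbb T^d,\quad0<\gamma,r\le1,\quad T\le\gamma r .
\end{equation}

\begin{lemma}[Lyapunov function]\label{lem:V}
There are constants $\delta_1\in(0,\delta]$ and $c,C>0$ with the following property. For every $a\le a_0$ and every well $(\phi,\gamma)$, there is a smooth function $V$ on $\mathbb T^d$ such that
\begin{equation}\label{eq:Vsize}
\frac f4+\phi\le V\le\frac f2+\phi+CT\log\frac1T ,
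\end{equation}
and such that, whenever $f(\bt_n)\le\delta_1$,
\begin{equation}\label{eq:Vdrift}
\E[V(\bt_{n+1})\mid\bt_n]-V(\bt_n)\le a\Big(-cF_0^q+CT^q\frac f{F_0}+C\gamma^2\Big)(\bt_n).
\end{equation}
\end{lemma}

With the zero well, $V$ is comparable to $f$ up to $T\log(1/T)$. However, the noise contributes only $T^q$ to the drift of $V$, whereas it contributes order $T$ to the drift of $f$. This is the source of the improved rate. Moreover, the right side of \eqref{eq:Vdrift} is then negative for $f\ll T$ as well as for $f\gg T$, which gives the noise floor.

\subsection{Convergence analysis}\label{sec:conv}

Let $V$ be given by Lemma~\ref{lem:V} with the zero well, so that $0\le V\le C$. Apply Lemma~\ref{lem:stab} with $\delta'=\delta_1$, and let $n_0=\lceil C/a\rceil$ with the constant from that lemma. For small $a$ and every start in the basin,
\begin{equation}\label{eq:tiny}
\Prob\{f(\bt_n)>\delta_1\}\le a^4\qquad\text{for }n_0\le n\le a^{-5}.
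\end{equation}
On this exceptional event, both sides of \eqref{eq:Vdrift} are bounded by a constant. So $v_n=\E V(\bt_n)$ satisfies
\begin{equation}\label{eq:master}
v_{n+1}-v_n\le a\,\E\Big(-cF_0^q+CT^q\frac f{F_0}\Big)(\bt_n)+Ca^4,\qquad n_0\le n\le a^{-5}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that $m>2$, so that $q>1$. By Jensen's inequality and $a^3=\mathcal O(T^q)$, inequality \eqref{eq:master} gives
\[
v_{n+1}\le v_n-ca\,(\E f(\bt_n))^q+CaT^q .
\]
Let $B=C'T\log(1/T)$, where $C'$ is a large constant. If $v_n\ge B$, then \eqref{eq:Vsize} gives $\E f(\bt_n)\ge v_n$, and the last term can be absorbed:
\begin{equation}\label{eq:rec}
v_{n+1}\le v_n-\tfrac c2\,a\,v_n^q .
\end{equation}
If $v_n<B$, then $v_{n+1}\le2B$. Hence the sequence stays below $2B$ once it gets there. Until then, \eqref{eq:rec} and the convexity of $t\mapsto t^{1-q}$ show that $v_n^{1-q}$ increases by at least $(q-1)ca/2$ per step. Since $f\le4V$, we obtain
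\[
\E f(\bt_n)\le C\Big(a\log\frac1a+\big(a(n-n_0)\big)^{-1/(q-1)}\Big),\qquad n_0<n\le a^{-5}.
\]
Choose $a=c\epsilon/\log(1/\epsilon)$ and $n=n_0+\lceil Ca^{-1}\epsilon^{1-q}\rceil$. Then $n\le a^{-5}$, the right side is at most $\epsilon$, and $n=\mathcal O(\epsilon^{-q}\log(1/\epsilon))$.

If $m=2$, we use $f$ itself, as in \cite{DKYLL}. Shrink $\delta_1$ so that \eqref{eq:PL} holds on $\{f\le\delta_1\}$. Taylor's formula and \eqref{eq:tiny} give $\E f(\bt_{n+1})\le(1-ca)\E f(\bt_n)+Ca^2$ for $n_0\le n\le a^{-5}$. Taking $a=c\epsilon$ yields $N(\epsilon)=\mathcal O(\epsilon^{-1}\log(1/\epsilon))$.
\end{proof}

\subsection{The lower bound}\label{sec:low}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $K=\lceil a^{-4}\rceil$. For a start in the basin, let $\bar f$ be the average of $\E f(\bt_n)$ over $n_0\le n<n_0+K$. Sum \eqref{eq:master} over this range, and use $F_0\ge T$ and $0\le V\le C$. This gives
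\[
-C\le Ka\big(-cT^q+CT^{q-1}\bar f\big)+CKa^4 .
\]
Since $a^3=o(T^q)$, it follows for small $a$ that
\begin{equation}\label{eq:avg}
\bar f\ge cT\qquad\text{for every start in the basin.}
\end{equation}

Now fix $N$ and write $R=R(a,N)$. We may assume $R\le\delta/2$. Start the iteration at a minimizer. Then $f(\bt_N)\le\delta$ with probability at least $1/2$. By the Markov property at time $N$ and \eqref{eq:avg}, the average of $\E f(\bt_{N+n})$ over $n_0\le n<n_0+K$ is at least $cT/2$. By the Markov property at time $n$ and \eqref{eq:tiny}, each of these terms satisfies
\[
\E f(\bt_{N+n})\le R+(\max f)\,\Prob\{f(\bt_n)>\delta\}\le R+Ca^4 .
\]
Hence $R\ge cT/4$ for small $a$.

(b) In this part the constants may depend on $A$. Define $r$ by $c_0(r/2)^m=4\epsilon$, with $c_0$ from \eqref{eq:growth}. By the definition of the order, there is a point $\bar\bt$ with $\dist(\bar\bt,\X)=r$ and $f(\bar\bt)\le C\epsilon$. Let $\mathcal B$ be the open ball of radius $r/2$ about $\bar\bt$. For small $\epsilon$ we have $4\epsilon\le f\le\delta_1$ on $\mathcal B$.

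Define $\gamma$ by $\gamma r=C'\epsilon\log(1/\epsilon)$, where $C'$ is a large constant. Since $T\le C\epsilon$ and $r\asymp\epsilon^{1/m}$, the conditions in \eqref{eq:well} hold for small $\epsilon$. Let $V$ be the function of Lemma~\ref{lem:V} for this well. If $C'$ is large enough, \eqref{eq:Vsize} gives
\begin{equation}\label{eq:three}
V(\bar\bt)\le-\frac{3\gamma r}{16},\qquad V\ge-\frac{\gamma r}4\ \text{ everywhere},\qquad V\ge0\ \text{ outside }\mathcal B .
\end{equation}
Because $q\ge2-2/m$, we have $T^q\le C\gamma^2$. So the drift \eqref{eq:Vdrift} is at most $C_2a\gamma^2$ on $\mathcal B$, for some constant $C_2$.

Start at $\bt_0=\bar\bt$, and let $\tau$ be the first time that $\bt_n\notin\mathcal B$. For any integer $N\le r/(16C_2a\gamma)$,
\[
-\frac{\gamma r}4\,\Prob\{\tau>N\}\le\E V(\bt_{N\wedge\tau})\le-\frac{3\gamma r}{16}+C_2Na\gamma^2\le-\frac{\gamma r}8 .
\]
Thus $\Prob\{\tau>N\}\ge1/2$. Since $r/\gamma\asymp\epsilon^{-1+2/m}/\log(1/\epsilon)$, this proves (b).

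Finally, suppose that $R(a,N)\le\epsilon$. Part (a) gives $a\le A\epsilon$ for a constant $A$. If $N$ were within the range in (b), we would have $R(a,N)\ge2\epsilon$. So $N\ge c\,\epsilon^{-2+2/m}/\log(1/\epsilon)$.
\end{proof}

Corollary~\ref{cor} follows from the two theorems, since \eqref{eq:PL} is equivalent to $m=2$.

\section{Examples}\label{sec:examples}

It remains to estimate the orders of the two families. The complexity statements in Theorems~\ref{thm:HEA} and~\ref{thm:Fib} then follow from Theorem~\ref{thm:lower} and Corollary~\ref{cor}.

\subsection{The $R_Y$--CZ ansatz with a diagonal Hamiltonian}

\begin{proof}[Proof of Theorem~\ref{thm:HEA}]
The two initial states differ by a shift of the first-layer angles, so we use $\ket0^{\otimes n_q}$. Every basis state can be prepared. We may therefore assume that $H\ge0$ and that the optimal strings have energy $0$.

\emph{Reduction to the string $0$.} Let $z$ be the optimal string in the hypothesis. Shifting the first-layer angles by $\pi z$ inserts the Pauli string $\prod_{z_j=1}Y_j$, up to a phase. Commute this string to the end of the circuit. Passing $W$ changes only its $Z$ part and its sign, and passing a rotation can only change the sign of that angle. At the end it flips exactly the bits in $z$, so it conjugates $H$ to a diagonal Hamiltonian for which $0$ is optimal. The change of parameters is an isometry of the torus and preserves the order. We may thus take $z=0$. Let $z'$ be the non-optimal string whose ones form the block $j_0+1,\dots,j_0+k$.

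\emph{A line along which the state barely moves.} Since $W^2=I$, the circuit equals $W^p$ times a product of rotations. The odd layers rotate about the operators $Y_j$. The even layers rotate about $WY_jW=Z_{j-1}Y_jZ_{j+1}$, where factors outside the chain are omitted. The factor $W^p$ commutes with $H$, and we drop it. For $1\le i\le k$, put
\[
P_i=Y_{j_0+i}\quad(i\text{ odd}),\qquad P_i=WY_{j_0+i}W\quad(i\text{ even}).
\]
Then $P_i$ and $P_{i'}$ anticommute if $|i-i'|=1$, and commute otherwise.

For an interval $J\subset\{1,\dots,k\}$, let $P_J=\prod_{i\in J}P_i$, and define a product of rotations $w_J(t)$ recursively. Set $w_{\{i\}}(t)=e^{-itP_i/2}$. For $|J|\ge2$, split $J$ into consecutive intervals $J_1,J_2$ whose sizes differ by at most one, and set
\[
w_J=w_{J_2}^{-1}w_{J_1}^{-1}w_{J_2}w_{J_1}=I+w_{J_2}^{-1}w_{J_1}^{-1}\,[w_{J_2}-I,\;w_{J_1}-I].
\]
The operators $P_{J_1}$ and $P_{J_2}$ anticommute, because exactly one pair of their factors does. By induction,
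\[
w_J(t)=I+c_Jt^{|J|}P_J+\mathcal O(t^{|J|+1}),\qquad c_J\ne0 .
\]
For $J=\{1,\dots,k\}$, this word has at most $4^{\lceil\log_2k\rceil}\le4k^2$ rotations, each with angle $\pm t$. Placing each rotation in the next layer of the right parity uses at most $8k^2$ layers. For $k=2$ the four rotations alternate, starting with $P_1$, so four layers suffice. Set all other angles to zero. We obtain a vector $\boldsymbol v\in\{0,\pm1\}^d$ and a number $c'\ne0$ with
\begin{equation}\label{eq:line}
\ket{\psi(t\boldsymbol v)}=\ket0+c't^k\ket{z'}+\mathcal O(t^{k+1}).
\end{equation}
Since $H\ket0=0$, it follows that $f(t\boldsymbol v)=\mathcal O(t^{2k})$.

\emph{The line stays away from $\X$.} Consider the amplitude $\mathcal A(\bt)=\langle z'|\psi(\bt)\rangle$. It vanishes on $\X$, because $z'$ is not optimal. Each generator flips exactly one bit, so the Taylor series of $\mathcal A$ at $0$ has no term of degree less than $k$. Thus $\|\nabla\mathcal A(\bt)\|\le C\|\bt\|^{k-1}$. Since $0\in\X$, the point of $\X$ nearest to $t\boldsymbol v$ has norm at most $2t\|\boldsymbol v\|$. For small $t>0$, the mean value inequality and \eqref{eq:line} give
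\[
ct^k\le|\mathcal A(t\boldsymbol v)|\le Ct^{k-1}\dist(t\boldsymbol v,\X).
\]
So $\dist(t\boldsymbol v,\X)\ge ct$. By \eqref{eq:growth}, $ct^m\le f(t\boldsymbol v)\le Ct^{2k}$, and therefore $m\ge2k$.

For (a), suppose that the hypothesis fails for $k=2$. Then the set of optimal strings is closed under flipping adjacent pairs. It thus contains all strings of one parity, which is half of all strings. For (b), take $k=n_q$.
\end{proof}

\subsection{The Fibonacci chain}

\begin{proof}[Proof of Theorem~\ref{thm:Fib}]
With $x_j=\cos(\theta_j/2)$ and $y_j=\sin(\theta_j/2)$,
\[
f=(y_1x_2-x_1y_2)^2+\sum_{j=1}^{d-2}(x_jx_{j+1}y_{j+2}-y_jy_{j+1}x_{j+2})^2+y_d^2 .
\]
Clearly $f(0)=0$. Conversely, suppose that $f=0$. The first term gives $\theta_1=\theta_2$ modulo $2\pi$. If $x_1=x_2=0$, the middle terms give $x_j=0$ for all $j$, which contradicts $y_d=0$. Otherwise they give $x_j\ne0$ for all $j$, and $t_j=y_j/x_j$ satisfies $t_{j+2}=t_jt_{j+1}$. Then $t_j=t_1^{\Fib_j}$, and $t_d=0$ forces $\bt=0$. Hence $\X=\{0\}$.

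Near $0$ we have
\[
f\asymp(t_1-t_2)^2+\sum_{j=1}^{d-2}(t_{j+2}-t_jt_{j+1})^2+t_d^2 .
\]
Induction on $j$ gives $|t_j-t_1^{\Fib_j}|\le C\sqrt f$. Since $|t_d|\le C\sqrt f$, we get $|t_1|^{\Fib_d}\le C\sqrt f$. Therefore $\|\bt\|\le Cf^{1/(2\Fib_d)}$, so $m\le2\,\Fib_d$. On the curve $t_j=t^{\Fib_j}$ we have $\|\bt\|\asymp|t|$ and $f\asymp t^{2\Fib_d}$, so $m\ge2\,\Fib_d$.
\end{proof}

\section{Conclusion}

For periodic analytic costs and our noise models, the local PL condition describes exactly when RCD with a small constant learning rate converges at the rate $1/\epsilon$ from every point of the basin. The condition fails for a common ansatz with classical Hamiltonians, and it keeps failing however many layers are added. Without it the exponent can be arbitrarily close to $2$, but it is always smaller than $2$. For finitely many minimizers it equals $2-2/m$.

Several questions remain. When $\X$ is infinite and $m>2$, our two bounds need not match, and we do not know the exact exponent of the $R_Y$--CZ ansatz. The constants from resolution of singularities are not explicit, so the results say nothing about the dependence on $d$ or about barren plateaus. The lower bound uses a starting point that depends on $\epsilon$, and a random start may do better. Finally, the proofs need the second moment of the noise to be asymptotically constant and isotropic near $\X$. Rounding enforces this for bounded estimates. We do not know whether the same rates hold for general state-dependent noise without that step.

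\appendix

\section{Stochastic stability}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Given $\bt_n$, let $\xi=(f(\bt_{n+1})-f(\bt_n))/a$. Then $|\xi|\le C\|G_n\|$ and $\E\xi\le-\|\nabla f(\bt_n)\|^2/D+Ca$. For $0<\lambda\le1$ we have $e^{\lambda\xi}\le1+\lambda\xi+\lambda^2\xi^2e^{|\xi|}$. The tail bound in Assumption~\ref{as:noise} therefore gives
\[
\E e^{\lambda\xi}\le1-\lambda\|\nabla f(\bt_n)\|^2/D+C\lambda(a+\lambda).
\]
Fix $\bar\delta\in(\delta,\delta_*)$. The gradient is bounded away from zero on $\{\delta'/2\le f\le\bar\delta\}$. So we can fix $\lambda>0$ and $\kappa\in(0,1)$ such that, for small $a$, the right side is at most $1-\kappa$ on this set and at most $2$ everywhere.

Let $Z_n=e^{\lambda f(\bt_n)/a}$, and let $\tau$ be the first time that $f(\bt_n)>\bar\delta$. On the event $\{\tau>n\}$,
\[
\E[Z_{n+1}\mid\bt_0,\dots,\bt_n]\le(1-\kappa)Z_n+2e^{\lambda\delta'/(2a)} .
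\]
This has two consequences. First, $\E Z_{n\wedge\tau}\le(2n+1)e^{\lambda\delta/a}$, so
\[
\Prob\{\tau\le n\}\le(2n+1)e^{-\lambda(\bar\delta-\delta)/a}.
\]
Second,
\[
\E[Z_n\mathbf 1_{\tau>n}]\le(1-\kappa)^ne^{\lambda\delta/a}+2\kappa^{-1}e^{\lambda\delta'/(2a)} .
\]
For $n\ge\lambda\delta/(\kappa a)$ the first term is at most $1$. Markov's inequality then gives $\Prob\{\tau>n,\ f(\bt_n)>\delta'\}\le Ce^{-\lambda\delta'/(2a)}$. Adding the two probabilities proves the lemma.
\end{proof}

\section{Construction of the vector field}

We use Hironaka's theorem \cite{Hironaka} in the following local form \cite[Theorem 2.3]{Watanabe}. A \emph{unit} is an analytic function without zeros.

\medskip
\noindent{\bf Resolution of singularities.} \emph{Let $g$ be real analytic and not identically zero near $\bt^*\in\mathbb R^d$, with $g(\bt^*)=0$. There are a neighborhood $O$ of $\bt^*$, a $d$-dimensional real analytic manifold $\tilde O$, and a proper analytic map $\Pi:\tilde O\to O$ that restricts to an isomorphism from $\{g\circ\Pi\ne0\}$ onto $O\cap\{g\ne0\}$. Every zero of $g\circ\Pi$ is the origin of a chart $u$ in which $g\circ\Pi$ and the Jacobian determinant of $\Pi$ are both of the form (unit)$\,\times\,$(monomial in $u$).}

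\begin{proof}[Proof of Lemma~\ref{lem:field}]
Fix $\bt^*\in\X$. If $\X$ is infinite, apply the theorem to $g=f$. If $\X$ is finite, apply it to $g=f\cdot\|\bt-\bt^*\|^2$ on a neighborhood containing no other minimizer. In the second case each of the two factors is also a unit times a monomial, by unique factorization of analytic germs. In both cases $\Pi$ is an isomorphism over $\{f>0\}$.

\emph{One chart.} Consider a small chart, contained in $\{\|u\|\le1\}$ and centered at a zero of $\tilde f=f\circ\Pi$. Since $\tilde f\ge0$, its exponents are even and its unit is positive. Absorbing the unit into one coordinate, we have
\[
\tilde f=\prod_{i\in I}u_i^{k_i},\qquad\det D\Pi=\mathsf e(u)\prod_iu_i^{h_i},
\]
where $I\ne\emptyset$, $k_i\ge2$, $h_i\ge0$, and $\mathsf e$ is a unit. On $\{\tilde f>0\}$ define
\[
\tilde X=\sum_{i\in I}\frac{\alpha_i}{k_i}\,u_i\frac\partial{\partial u_i},\qquad
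\alpha_i=\frac{|u_i|^{-1/2}}{\sum_{j\in I}|u_j|^{-1/2}} .
\]
Since $\sum_i\alpha_i=1$, we have $\tilde X\tilde f=\tilde f$. Let $u_{\min}=\min_{j\in I}|u_j|$. Then $\alpha_i|u_i|\le u_{\min}^{1/2}$ and $u_{\min}^{\sum k_i}\le\tilde f$. Hence
\begin{equation}\label{eq:short}
\|\tilde X\|\le C\tilde f^{\rho'},\qquad\rho'=\frac1{2\sum_{i\in I}k_i}.
\end{equation}
We have $u_i\partial_i\alpha_i=-\alpha_i(1-\alpha_i)/2$. So the divergence of $\tilde X$ with respect to the pulled-back volume $|\det D\Pi|\,du$ is
\[
\sum_{i\in I}\frac{\alpha_i}{k_i}\Big(1+h_i-\frac{1-\alpha_i}2\Big)+\frac{\tilde X\mathsf e}{\mathsf e}.
\]
The sum lies between $1/(2\max k_i)$ and $1+\max h_i$. The last term is $\mathcal O(\tilde f^{\rho'})$ by \eqref{eq:short}.

\emph{Gluing over $O$.} Let $O'$ be a neighborhood of $\bt^*$ with compact closure in $O$. Since $\Pi$ is proper, finitely many such charts cover $\Pi^{-1}(\overline{O'}\cap\{f\le\delta_0\})$ when $\delta_0$ is small. Combine their fields with a smooth partition of unity on $\tilde O$. The identity $\tilde X\tilde f=\tilde f$ and a bound of the form \eqref{eq:short} are preserved. The new divergence is a convex combination of the old ones, plus terms in which a field acts on a cutoff function. By \eqref{eq:short}, these terms tend to zero uniformly as $\tilde f\to0$.

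Now push the field forward by $\Pi$. The differential $D\Pi$ is bounded on compact sets, and divergence is preserved when the volume form is transported. After decreasing $\delta_0$, we obtain a field satisfying \eqref{eq:field} on $O'\cap\{0<f<\delta_0\}$ for some $\rho>0$.

\emph{Finite $\X$.} In each chart, $\|\Pi-\bt^*\|^2$ is a positive unit times the square of a monomial $u^\beta$. Every component of $\Pi-\bt^*$ is analytic and bounded by $C|u^\beta|$, so it is divisible by $u^\beta$. It follows that
\[
\|u_i\partial_i\Pi\|\le C|u^\beta|\le C\|\Pi-\bt^*\| .
\]
The coefficients $\alpha_i/k_i$ are bounded. So the pushed-forward field satisfies $\|X\|\le C\|\bt-\bt^*\|\le Cf^{1/m}$, by \eqref{eq:growth}.

\emph{Gluing over $\X$.} Cover $\X$ by finitely many sets $O'$, and combine their fields with a partition of unity on the torus. This again changes the divergence by $\mathcal O(f^\rho)$, which is harmless after decreasing $\delta_0$. Finally, \eqref{eq:field} stays true if $\rho$ is decreased, so we may assume $\rho\le1/m$.
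\end{proof}

\section{The Hardy inequality}

\begin{proof}[Proof of Lemma~\ref{lem:hardy}]
By density we may take $u$ smooth. For a smooth vector field $Y$ on the torus, expand $\int\|T\nabla u+uY\|^2d\nu\ge0$ and integrate the cross term by parts. This gives
\begin{equation}\label{eq:square}
T^2\int\|\nabla u\|^2d\nu\ge\int\big(T\dv Y-Y\cdot\nabla f-\|Y\|^2\big)u^2\,d\nu .
\end{equation}
Assume $T\le\delta_0/3$. With a small constant $\eta>0$, we take
\[
Y=y(f)X,\qquad y(t)=\eta\,\chi(t)\,T^{q-1}y_0(t/T),\qquad y_0(s)=(1-s)(1+s)^{q-2}.
\]
This field is smooth only away from $\X$. To justify \eqref{eq:square}, apply it to $\zeta(f/t)Y$, where $\zeta$ is smooth and equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Since $X\cdot\nabla f=f$, the extra term in the divergence is $\zeta'(f/t)(f/t)y(f)$. It is bounded uniformly in $t$ and supported in $\{t\le f\le2t\}$. The set $\X$ has measure zero, so dominated convergence gives \eqref{eq:square} for $Y$ as $t\to0$.

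Write $s=f/T$. Using $X\cdot\nabla f=f$ again,
\[
T\dv Y-Y\cdot\nabla f=\eta T^q\Big(\chi(f)\,h+f\chi'(f)\,y_0(s)\Big),\qquad
h=y_0(s)(\dv X-s)+sy_0'(s).
\]
The term containing $\chi'$ is nonnegative, because $\chi'\le0$ and $s\ge1$ wherever $\chi'\ne0$. We now use $c\le\dv X\le C$. As $s\to0$, we have $h-\dv X\to0$ uniformly, so $h\ge c/2$ for small $s$. As $s\to\infty$, we have $h=s^q+\mathcal O(s^{q-1})$. For intermediate $s$, the function $h$ is bounded. Hence there are $c',C'>0$ with
\[
h\ge c'(1+s)^q-C'\frac s{1+s}.
\]
Also $|y(f)|\le\eta\chi(f)F_0^{q-1}$ and $2\rho=2-q$, so $\|Y\|^2\le C\eta^2\chi(f)F_0^q$. Fix $\eta$ small. Then \eqref{eq:square} becomes
\[
T^2\int\|\nabla u\|^2d\nu\ge\int\Big(2c_1\chi(f)F_0^q-C''T^q\frac f{F_0}\Big)u^2\,d\nu
\]
for some $c_1,C''>0$. Put $C_1=C''+1$. The left side of \eqref{eq:hardy} is then at least
\[
\int\Big(c_1\chi(f)F_0^q+T^q\frac f{F_0}\Big)u^2\,d\nu .
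\]
Where $\chi(f)=1$, the first term in parentheses is at least $c_1T^q$. Elsewhere $f\ge T$, and the second is at least $T^q/2$.
\end{proof}

\section{Construction of the Lyapunov function}

\begin{proof}[Proof of Lemma~\ref{lem:V}]
Put
\[
F=f+T+\gamma^2,\qquad Q=Q_0+\gamma^2,\qquad\Phi=f/4+\phi,\qquad E=e^{\Phi/T}.
\]
All constants below are independent of $T$ and of the well. We have $\|\nabla\phi\|\le\gamma$ and $T|\Delta\phi|\le C\gamma^2$. Since $q\ge1$, we also have $|Q|\le CF$.

\emph{Step 1: an elliptic equation.} A direct computation gives
\[
(-T\LL+Q)E=\big(-\|\nabla\Phi\|^2-T\Delta\Phi+\nabla f\cdot\nabla\Phi+Q\big)E .
\]
By \eqref{eq:selfbound}, the right side is at most $S:=C_3FE$ for some constant $C_3>0$. By \eqref{eq:sym} and Lemma~\ref{lem:hardy}, the quadratic form of $-T\LL+Q$ is coercive on $H^1$. So the equation
\begin{equation}\label{eq:PDE}
(-T\LL+Q)U=S
\end{equation}
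has a unique solution, and this solution is smooth. We have $(-T\LL+Q)(U-E)\ge0$. Testing this inequality with the negative part of $U-E$ and using coercivity shows that
\begin{equation}\label{eq:UE}
U\ge E>0,\qquad\text{and hence}\qquad0\le S\le C_3FU .
\end{equation}
Define $V=T\log U$. Then $V\ge\Phi$, which is the lower bound in \eqref{eq:Vsize}. Moreover,
\begin{equation}\label{eq:LV}
\LL V=\frac{T\LL U}U-\|\nabla V\|^2\le Q .
\end{equation}

\emph{Step 2: local estimates.} Fix $x\in\mathbb T^d$, and let $\ell=T/\sqrt{F(x)}$. Then $cT\le\ell\le\sqrt T$. For a nonzero well we also have $\ell\le T/\gamma\le r$. On the ball $\|y\|\le2$ define
\[
\hat f(y)=\frac{f(x+\ell y)-f(x)}T,\qquad\hat\phi(y)=\frac{\phi(x+\ell y)-\phi(x)}T .
\]
These functions and their derivatives of any fixed order are uniformly bounded. For $\hat f$, this holds because $\ell\|\nabla f(x)\|\le CT$ by \eqref{eq:selfbound}, and $\ell^k\le T$ for $k\ge2$. For $\hat\phi$, it holds because
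\[
\ell^k\|\nabla^k\phi\|/T\le C(\gamma\ell/T)(\ell/r)^{k-1}\le C\qquad(k\ge1).
\]
In particular $F\asymp F(x)$ and $E\asymp E(x)$ on this ball. As a function of the value of $f$, the potential \eqref{eq:Q0} has $k$-th derivative at most $C_kF_0T^{-k}$ in absolute value. Hence $Q/F(x)$ and $S/(F(x)E(x))$ also have uniformly bounded $y$-derivatives of each order.

Since $T^2/\ell^2=F(x)$, equation \eqref{eq:PDE} reads
\begin{equation}\label{eq:scaled}
-\Delta_yU+\nabla\hat f\cdot\nabla_yU+\frac Q{F(x)}\,U=\frac S{F(x)} .
\end{equation}
By \eqref{eq:UE}, the right side is $U$ times a bounded function. So $U$ is a positive solution of a homogeneous equation with bounded coefficients. Harnack's inequality \cite[Theorem 8.20]{GT} gives
\begin{equation}\label{eq:harnack}
U(x+\ell y)\asymp U(x)\qquad\text{for }\|y\|\le1 .
\end{equation}
The interior Schauder estimates \cite[Chapter 6]{GT} for \eqref{eq:scaled} bound the $y$-derivatives of $U$ at $y=0$, up to order four, by $C(U(x)+E(x))\le CU(x)$. Therefore
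\begin{equation}\label{eq:der}
\|\nabla^kV(x)\|\le CT\ell^{-k}=CT^{1-k}F(x)^{k/2},\qquad1\le k\le4 .
\end{equation}

\emph{Step 3: the upper bound on $V$.} Let $u=Ue^{-\phi/T}$, and test \eqref{eq:PDE} with $Ue^{-2\phi/T}$. We have
\[
\nabla U\cdot\nabla(Ue^{-2\phi/T})=\|\nabla u\|^2-u^2\|\nabla\phi\|^2/T^2 ,
\]
so \eqref{eq:sym} gives
\[
\int\Big(T^2\|\nabla u\|^2+\big(Q_0+\gamma^2-\|\nabla\phi\|^2\big)u^2\Big)d\nu=C_3\int Fe^{f/(4T)}u\,d\nu .
\]
By Lemma~\ref{lem:hardy}, the left side is at least $cT^q\|u\|_{L^2(\nu)}^2$. The right side is at most $C\|u\|_{L^2(\nu)}$, because $\int F^2e^{-f/(2T)}d\bt\le C$. Hence $\|u\|_{L^2(\nu)}\le CT^{-2}$.

By Step 2 and \eqref{eq:harnack}, the function $u^2e^{-f/T}$ is comparable to its value at $x$ on the ball of radius $\ell$ about $x$. That ball has volume at least $cT^d$. So $u(x)^2e^{-f(x)/T}\le CT^{-d-4}$. Taking logarithms gives the upper bound in \eqref{eq:Vsize}.

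\emph{Step 4: one step of the iteration.} Condition on $\bt_n=x$, and write $G=G_n$. Expand $V(x-aG)$ to third order with a fourth-order remainder. By Assumption~\ref{as:noise} and $T=a\sigma^2/2$,
\[
\E V(x-aG)-V(x)=\frac aD\LL V(x)+\mathcal R ,
\]
where
\[
|\mathcal R|\le Ca^2f(x)\|\nabla^2V(x)\|+Ca^3\sqrt{f(x)}\,\|\nabla^3V(x)\|+Ca^4\,\E\Big[\|G\|^4\sup_{0\le t\le1}\|\nabla^4V(x-taG)\|\Big].
\]
By \eqref{eq:der} and $T\asymp a$, the first two terms are at most $CaF(x)^2$. By \eqref{eq:selfbound},
\[
F(x-taG)\le2F(x)+La^2\|G\|^2\le CF(x)(1+\|G\|^2).
\]
The moments of $G$ are bounded, so \eqref{eq:der} shows that the third term is also at most $CaF(x)^2$. Together with \eqref{eq:LV}, this gives
\[
\E V(x-aG)-V(x)\le\frac aD\big(Q_0(x)+\gamma^2\big)+C_4a\big(F_0(x)^2+\gamma^2\big).
\]
Since $q<2$, we can choose $\delta_1\le\min\{\delta,\delta_0/3\}$ and $a_0$ so small that $C_4F_0^2\le c_1F_0^q/(2D)$ on $\{f\le\delta_1\}$. On that set $\chi(f)=1$, and \eqref{eq:Vdrift} follows from \eqref{eq:Q0}.
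\end{proof}

\section{Other optimization methods}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
Let $r=(4\epsilon/c_0)^{1/m}$. By \eqref{eq:growth}, the set $\{f\le4\epsilon\}$ lies within distance $r$ of $\bt^*$. Choose $\bar\bt$ at distance $3\sqrt d\,r$ from $\bt^*$ with $f(\bar\bt)\le C_5\epsilon$. Some coordinate satisfies $|\bar\theta_j-\theta_j^*|\ge3r$, so $|\sin(\bar\theta_j-\theta_j^*)|\ge2r$ for small $\epsilon$. Let $\gamma$ have the sign of this sine and absolute value $(C_5+5)\epsilon/r$. Put $f_\gamma=f-\gamma\sin(\theta_j-\theta_j^*)$.

We have $f_\gamma(\bar\bt)\le C_5\epsilon-2|\gamma|r$, while $f_\gamma\ge-|\gamma|r$ on $\{f\le4\epsilon\}$. So every point of $\{f\le4\epsilon\}$ has excess loss at least $5\epsilon$ for $f_\gamma$. By Markov's inequality, the output lies in this set with probability at least $3/4$ under $f$, and at most $1/5$ under $f_\gamma$. The laws of the two transcripts are thus at total variation distance at least $1/2$. By Pinsker's inequality, their relative entropy is at least $1/2$.

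The function $f-f_\gamma$ and all of its partial derivatives are bounded by $|\gamma|$. By the chain rule, the relative entropy is therefore at most $N\gamma^2/(2\sigma^2)$. Hence $N\ge\sigma^2/\gamma^2$.
\end{proof}

\end{document}
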